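\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Exp}{Exp}

\begin{document}

\title{Approximating Weighted Submanifolds with Riemannian\\
Variational Autoencoders: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many measurements in medical imaging, such as brain connectomes, are points of a known Riemannian manifold. The Riemannian variational autoencoder of Miolane and Holmes models such data by sending a Gaussian variable through a neural network and then through the exponential map. Their main theorem says that this model approximates a class of weighted submanifolds in 2-Wasserstein distance. Its proof relies on the universal approximation theorem and on a Lipschitz estimate for the exponential map. In this paper, we give a proof that uses neither. We write the decoder as one telescoping sum of sigmoids and conclude by dominated convergence. The argument applies to every distribution with a finite second moment, on every complete connected manifold, for every latent dimension. We also show that the decoder can be made a smooth embedding when the latent dimension is smaller than that of the manifold.
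\end{abstract}

\section{Introduction}

A generative model can only learn the distributions that its architecture is able to approach. For data on a Riemannian manifold $M$, such as connectomes in the cone of symmetric positive definite matrices, Miolane and Holmes \cite{MH} introduced the Riemannian variational autoencoder (rVAE). They proved that it approaches a weighted submanifold of $M$ that is parameterized by a truncated Gaussian and lies in one normal chart.

Their proof first approximates the parameterization, a function of several variables, and then deduces that the distributions are close. Is the first step needed? The conclusion only asks that each region of $M$ receive about the right amount of mass. We show that a network with explicit weights achieves this, and that checking it takes a few lines.

\subsection{Related Work}

We sort the earlier arguments by three questions:
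\begin{itemize}
\item Does the argument treat manifold-valued outputs?
\item Does it call on a universal approximation theorem, or does it build the network?
\item Which activation functions does it cover?
\end{itemize}

\subsubsection{Approximating Maps}

Networks with one hidden layer are dense in the continuous functions on a compact set. This was shown for sigmoids by Cybenko \cite{Cybenko}, for bounded continuous nonconstant activations by Hornik \cite{Hornik}, and for nonpolynomial ones by Leshno \textit{et al.} \cite{Leshno}. The proof in \cite{MH} applies Hornik's theorem in a tangent space. Kratsios and Bilokopytov \cite{KB} transfer universality to manifold-valued networks more generally. Khrulkov and Oseledets \cite{KO} combine it with the surjectivity of the exponential map to approximate compact manifolds in Hausdorff distance, and Elamvazhuthi \textit{et al.} \cite{Ela} use that surjectivity to obtain $L^2$ guarantees. All of these results on manifolds rest on a Euclidean approximation theorem.

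\subsubsection{Approximating Distributions}

For Euclidean outputs and ReLU activations, generators of distributions are constructed in \cite{BT,LuLu,PMB,YLW}. The closest work to ours is that of Yang, Li and Wang \cite{YLW}. They replace the target by a finitely supported measure, and reach its atoms along a piecewise linear curve driven by a one-dimensional variable. We take this plan from them. Slicing the latent space along one axis also appears in \cite{KO}, and the density of finitely supported measures is standard \cite{Villani}. Steep sigmoids are combined with dominated convergence in \cite{Cybenko}, and telescoping sums of sigmoids are a classical tool, see \cite{CS}. Approximation of measures by injective networks is studied in \cite{Puthawala} for flow architectures in Euclidean space.

\subsection{Contribution and Outline}

Our contribution is to combine these ideas so that no quantitative estimate is left to prove, either about the network or about the geometry. After recalling the model in Section~\ref{sec:model}, we give the complete proof of the theorem of \cite{MH}, with fewer hypotheses, in Section~\ref{sec:main}. Section~\ref{sec:more} adds two complements that this proof does not depend on: one on other activations, and one on embedded decoders. Section~\ref{sec:comp} compares the proofs.

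\section{Review of Riemannian VAE (rVAE)}\label{sec:model}

\subsection{Geometry}

As in \cite{MH}, the manifold $M$ is complete and connected. We write $D$ for its dimension and $d_M$ for its distance. We fix a base point $\mu\in M$, identify $T_\mu M$ with $\R^D$ by an orthonormal basis $e_1,\dots,e_D$, and write $\Exp$ for the exponential map at $\mu$.

By the Hopf--Rinow theorem \cite{Lee}, $\Exp:\R^D\to M$ is everywhere defined, continuous and onto. Since the geodesic from $\mu$ with velocity $v$ has length $|v|$ at time one,
\begin{equation}\label{eq:radial}
d_M(\mu,\Exp v)\le |v|.
\end{equation}
Section~\ref{sec:main} uses no other geometry.

\subsection{Generative model}

The latent variable has the law $\gamma=N(0,\mathbb{I}_L)$ on $\R^L$, with $L\ge1$. The decoder is a network $f_\theta:\R^L\to\R^D$, and the data are noisy observations of $f^M_\theta(Z)=\Exp f_\theta(Z)$ with $Z\sim\gamma$. The noise and the encoder play no role in the theorem. We only need one hidden layer:
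\[
f_\theta(z)=\beta_0+\sum_{j=1}^m g(\langle a_j,z\rangle+b_j)\,\beta_j,
\]
where $a_j\in\R^L$, $b_j\in\R$, $\beta_j\in\R^D$, and $g$ is the activation. The output layer is affine, as it is in the proof of \cite{MH}.

\begin{definition}[Sigmoid]
A sigmoid is a continuous function $s:\R\to\R$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. The activation $g$ \emph{builds a sigmoid} if some network $\R\to\R$ of the form above is a sigmoid.
\end{definition}

Sigmoids are bounded. The logistic function is a sigmoid, and $\tanh$ builds $s=(1+\tanh)/2$. Softplus and ReLU, the two activations in the experiments of \cite{MH}, build $s(t)=g(t+1)-g(t)$.

\section{Expressiveness of rVAE}\label{sec:main}

\subsection{Weighted submanifolds and their distance}

A weighted submanifold $(N,\nu)$ is a submanifold $N$ of $M$ that carries a probability measure $\nu$. The rVAE defines $N_\theta=f^M_\theta(\R^L)$, weighted by the law $\nu_\theta$ of $f^M_\theta(Z)$ for $Z\sim\gamma$.

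\begin{definition}[Wasserstein distance]
For probability measures $\nu,\nu'$ on $M$,
\[
d_2(\nu,\nu')^2=\inf \E\, d_M(X,Y)^2,
\]
where the infimum is over all random pairs with $X\sim\nu$ and $Y\sim\nu'$. Following \cite{MH}, we set $d_2(N,N_\theta)=d_2(\nu,\nu_\theta)$.
\end{definition}

\subsection{Approximation result}

Let $\mu_T$ be the standard Gaussian truncated to a closed ball $B_T\subset\R^L$. Let $V(\mu)\subset M$ be the domain of the normal chart at $\mu$, \textit{i.e.} the complement of the cut locus. The main theorem of \cite{MH} is the following.

\begin{proposition}[Miolane and Holmes]\label{prop:MH}
Suppose that the weighted submanifold $(N,\nu)$ lies in the image of an embedding $f:\R^L\to M$, that $\nu=f_*\mu_T$, and that $N\subset V(\mu)$. For each $\epsilon\in(0,1)$, some rVAE satisfies $d_2(N,N_\theta)<\epsilon$.
\end{proposition}

Here $\nu$ is carried by the compact set $f(B_T)$, so it has a finite second moment. Proposition~\ref{prop:MH} is therefore a special case of the next statement, applied with any activation that builds a sigmoid, for instance softplus.

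\begin{proposition}\label{prop:main}
Suppose that $g$ builds a sigmoid $s$. Let $\nu$ be a Borel probability measure on $M$ with $\int d_M(\mu,x)^2d\nu(x)<\infty$. For each $L\ge1$ and $\epsilon>0$, some decoder with one hidden layer satisfies $d_2(\nu,\nu_\theta)<\epsilon$.
\end{proposition}

\begin{proof}
\textit{Round the data.} Let $X\sim\nu$, and let $v_0,v_1,\dots$ be such that the points $x_i=\Exp v_i$ are dense in $M$. As $n\to\infty$, the variable $\min_{i\le n}d_M(X,x_i)^2$ tends to $0$, and it is dominated by the integrable variable $d_M(X,x_0)^2$. So, for some $n$, the first index $J\le n$ attaining this minimum satisfies
\begin{equation}\label{eq:round}
\E\,d_M(X,x_J)^2<\epsilon^2.
\end{equation}
Drop the indices of probability zero and renumber the others $0,\dots,n$.

\textit{Slice the prior.} Choose $-\infty=t_0<t_1<\dots<t_{n+1}=+\infty$ so that each slab $S_i=\{z\in\R^L: t_i<z_1<t_{i+1}\}$ has mass $\gamma(S_i)=\Prob(J=i)$. Given $X$ and $J$, draw $Z$ from $\gamma$ conditioned on $S_J$. Then $Z\sim\gamma$.

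\textit{Write the decoder.} For $k\ge1$, consider the network
\begin{equation}\label{eq:decoder}
f_k(z)=v_0+\sum_{i=1}^n s\bigl(k(z_1-t_i)\bigr)\,(v_i-v_{i-1}).
\end{equation}
On $S_j$, the first $j$ sigmoids tend to $1$ as $k\to\infty$ and the others tend to $0$, so the sum telescopes and $f_k\to v_j$. Hence $\Exp f_k(Z)\to x_J$. Also $|f_k|\le C$ with $C$ independent of $k$, so \eqref{eq:radial} gives $d_M(X,\Exp f_k(Z))\le d_M(X,\mu)+C$. By dominated convergence,
\[
\E\,d_M\bigl(X,\Exp f_k(Z)\bigr)^2\longrightarrow\E\,d_M(X,x_J)^2<\epsilon^2 .
\]
Take $f_\theta=f_k$ with $k$ large.
\end{proof}

No assumption on the curvature or on the cut locus is needed. The moment condition cannot be weakened when $g$ grows at most linearly: by \eqref{eq:radial}, every $\nu_\theta$ then has a finite second moment, and so does every measure at finite distance from it.

The proof also bounds the width. If the embedding $f$ in Proposition~\ref{prop:MH} is smooth, then it is Lipschitz on $B_T$, and $f(B_T)$ has an $\epsilon/2$-net of $O(\epsilon^{-L})$ points. Taking these points as the $x_i$ gives a decoder with $O(\epsilon^{-L})$ hidden units.

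\section{Activations and embedded decoders}\label{sec:more}

\subsection{Other activation functions}

The proof in \cite{MH} invokes Hornik's theorem, which allows bounded activations that oscillate, such as the cosine. To cover these too, we only have to replace \eqref{eq:decoder} by another approximation of the same step function of one variable.

\begin{proposition}\label{prop:act}
Proposition~\ref{prop:main} also holds for every bounded, continuous, nonconstant activation $g$.
\end{proposition}

\begin{proof}
See Section~\ref{sup:act} of the supplementary materials.
\end{proof}

\subsection{Embedded decoders}

The decoder \eqref{eq:decoder} reads only one latent coordinate. Proposition~\ref{prop:MH} allows this, but one may want $N_\theta$ to be a true $L$-dimensional submanifold. In \cite{MH}, where the latent dimension is taken smaller than $D$, injectivity of the decoder is assumed. It can be obtained by visiting the $v_i$ in a suitable order and slightly thickening the curve.

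\begin{proposition}\label{prop:emb}
Let $L<D$, and let $g$ be the logistic function, $\tanh$ or softplus. In Proposition~\ref{prop:main}, the decoder can be chosen so that $f^M_\theta:\R^L\to M$ is a smooth embedding.
\end{proposition}

\begin{proof}
See Section~\ref{sup:emb} of the supplementary materials.
\end{proof}

\subsection{A remark on interpretation}

These results hold for $L=1$, whatever the dimension of the support of $\nu$. A small Wasserstein distance thus does not show that $N_\theta$ has the dimension or the shape of $N$. In particular, our decoder is not pointwise close to $f$. Pointwise closeness on $B_T$ is an intermediate step in \cite{MH}, and is not part of the theorem.

\section{Comparison with earlier proofs}\label{sec:comp}

The proof in the arXiv source of \cite{MH} lifts $f$ by the Riemannian logarithm and applies Hornik's theorem in $L$ variables to each coordinate. It then rewrites the transport cost in a chart of $N\times N_\theta$, and bounds it with a Lipschitz constant of $\Exp$. Hornik's theorem carries most of the work, and itself rests on duality and Fourier analysis. Two points require further argument: the chart needs an injective decoder, and the estimate holds on $B_T$ while the prior charges all of $\R^L$. The proof of Proposition~\ref{prop:main} has none of these steps, and it uses the untruncated prior from the start.

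The construction of \cite{YLW} is elementary too, and aims at rates in width and depth. It inserts a linear ramp between consecutive atoms, calibrates the mass of each ramp, represents the resulting curve by a ReLU network, and estimates the cost of a coupling ramp by ramp. That estimate is Euclidean and must still be carried through $\Exp$. In our proof, \eqref{eq:decoder} is already a network, and one passage to the limit replaces the calibration, the cost estimate and the transfer to $M$. The same lines serve for smooth activations and for ReLU.

\section{Conclusion}

We proved the approximation theorem for rVAEs from the Hopf--Rinow theorem and dominated convergence, with an explicit decoder. The proof shows that the embedding, truncation and locality hypotheses on the target can all be replaced by a finite second moment.

\appendix
\section*{Supplementary Materials}

These materials prove the two complements of Section~\ref{sec:more}. Propositions~\ref{prop:MH} and~\ref{prop:main} do not use them.

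\section{Proof of Proposition~\ref{prop:act}}\label{sup:act}

Let $\gamma_1=N(0,1)$. We first show that the functions $t\mapsto g(at+b)$ span a dense subspace of $L^2(\gamma_1)$. This fact is known \cite{Hornik}. We include a proof, by the smoothing and differentiation device of \cite{Leshno}.

Let $u\in L^2(\gamma_1)$ be orthogonal to all these functions. Choose $\varphi\in C_c^\infty(\R)$ such that the convolution $G=g*\varphi$ is nonconstant. By Fubini's theorem, $\int G(at+b)u(t)\,d\gamma_1(t)=0$ for all $a,b$. Every derivative of $G$ is bounded, so we may differentiate $m\ge0$ times in $a$ at $a=0$:
\[
G^{(m)}(b)\int t^m u(t)\,d\gamma_1(t)=0 .
\]
As $G$ is bounded and nonconstant, it is not a polynomial, and no $G^{(m)}$ vanishes identically. So all moments of $u\,d\gamma_1$ are zero. The Fourier transform of this measure is entire, with all derivatives zero at the origin. Hence $u=0$.

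Now keep the first two steps of the proof of Proposition~\ref{prop:main}, and let $h=v_i$ on $(t_i,t_{i+1})$. Choose networks $h_k:\R\to\R^D$ with $\|h_k-h\|_{L^2(\gamma_1)}\le2^{-k}$. Then $R=|h|+\sum_k|h_k-h|$ is in $L^2(\gamma_1)$, so $h_k\to h$ almost everywhere, and $|h_k|\le R$. The third step applies to $f_k(z)=h_k(z_1)$, with $R(Z_1)$ in place of $C$. \qed

\section{Proof of Proposition~\ref{prop:emb}}\label{sup:emb}

We use one more standard fact \cite[Chapter~10]{Lee}: there is an open set $U\subset\R^D$, star-shaped about $0$, that $\Exp$ maps diffeomorphically onto the dense open set $V(\mu)$. It suffices to make $f_\theta$ an embedding into $U$. For the three activations, the sigmoid $s$ given in Section~\ref{sec:model} is a diffeomorphism $\R\to(0,1)$. Moreover, $s'(t)e^{c|t|}$ lies between two positive constants for some $c>0$.

Let $P:\R^D\to\R^2$ keep the first two coordinates. On the open set $\Omega=\{v:Pv\notin[0,\infty)\times\{0\}\}$, let $\alpha(v)\in(0,2\pi)$ be the polar angle of $Pv$.

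\subsection{Ordering the points}

In the rounding step, take the $v_i$ dense in $U\cap\Omega$ with pairwise distinct angles. Take $n\ge1$, drop no index, and sort $v_0,\dots,v_n$ by increasing angle. Between two consecutive vectors $v,v'$, insert a vector $w$ of angle $(\alpha(v)+\alpha(v'))/2$. Take it so short that the segments $[v,w]$ and $[w,v']$ lie in $U$. This is possible because $[0,v]\cup[0,v']$ is a compact subset of $U$.

Call the enlarged list $v_0,\dots,v_n$ again, and relabel $J$ accordingly. With a small probability, independently of $X$, replace $J$ by a uniform index. Then \eqref{eq:round} still holds, and every index has positive probability. Consecutive angles now differ by a number in $(0,\pi)$. So the polygon $\Pi=\bigcup_j[v_{j-1},v_j]$ lies in $U\cap\Omega$, and
\[
\delta_j=\det(Pv_{j-1},Pv_j)>0,\qquad 1\le j\le n.
\]
Fix $\rho>0$ such that the $2\rho$-neighborhood of $\Pi$ lies in $U\cap\Omega$. Slice the prior as before, and write the network \eqref{eq:decoder} as $c_k(z_1)$.

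\subsection{The angle increases along the curve}

We claim that, for all large $k$ and all $t\in\R$,
\begin{equation}\label{eq:claim}
\begin{gathered}
\operatorname{dist}(c_k(t),\Pi)<\rho,\\
\det\bigl(Pc_k(t),Pc_k'(t)\bigr)>0 .
\end{gathered}
\end{equation}
Suppose that this fails at points $\tau_k$, for infinitely many $k$. Put $\Delta_j=v_j-v_{j-1}$. The vector $c_k'(\tau_k)$ is a positive multiple of $\sum_j\lambda_{k,j}\Delta_j$, where the weights $\lambda_{k,j}$ are proportional to $s'(k(\tau_k-t_j))$ and sum to $1$. Along a subsequence, $\tau_k\to\tau\in[-\infty,+\infty]$, $c_k(\tau_k)\to y$ and $\lambda_{k,j}\to\lambda_j$.

Let $j$ be any index with $\lambda_j>0$. By the exponential bounds on $s'$, the threshold $t_j$ is nearest to $\tau$ among $t_1,\dots,t_n$. (This means $j=1$ if $\tau=-\infty$, and $j=n$ if $\tau=+\infty$.) So $s(k(\tau_k-t_i))$ tends to $1$ for $i<j$ and to $0$ for $i>j$. Therefore $y\in[v_{j-1},v_j]$, and $\det(Py,P\Delta_j)=\delta_j$. It follows that $y\in\Pi$ and
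\[
\det\Bigl(Py,\,P\sum_j\lambda_j\Delta_j\Bigr)=\sum_j\lambda_j\delta_j>0.
\]
So \eqref{eq:claim} holds at $\tau_k$ far along the subsequence, a contradiction.

\subsection{Thickening the curve}

Since $L<D$, we can define the network
\[
F_k(z)=c_k(z_1)+\frac1k\sum_{l=2}^L s(z_l)\,e_{l+1}.
\]
These networks are uniformly bounded and have the same pointwise limit as \eqref{eq:decoder}. The last step of the proof of Proposition~\ref{prop:main} thus gives $d_2(\nu,\nu_\theta)<\epsilon$ for $f_\theta=F_k$ with $k$ large.

For large $k$, \eqref{eq:claim} shows that $F_k$ takes values in $U\cap\Omega$, and that $\psi=\alpha\circ c_k$ has a positive derivative. As $PF_k(z)=Pc_k(z_1)$, we recover $z$ from $y=F_k(z)$ by
\begin{align*}
z_1&=\psi^{-1}(\alpha(y)),\\
z_l&=s^{-1}\bigl(k\,\langle y-c_k(z_1),e_{l+1}\rangle\bigr),\qquad 2\le l\le L .
\end{align*}
These formulas define a smooth left inverse of $F_k$ on an open neighborhood of its image. So $F_k$ is a smooth embedding into $U$, and $\Exp\circ F_k$ is a smooth embedding into $M$. \qed

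\end{document}
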